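# A Short Existence Proof for Primal and Dual Generalized Vector Equilibrium Problems Under a Corrected Coercivity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin's existence theorem for the strong primal and dual generalized vector equilibrium problems assumes maximal pseudomonotonicity, semicontinuity, quasiconcavity, and coercivity relative to a map $T$ with the KKM property. We give a short proof from the definitions, with one correction: coercivity is imposed on the closures of the sets $T(L_N)$ rather than on the sets themselves. A planar example shows that the theorem is false as printed. The printed statement does hold when $T$ maps compact convex sets to closed sets or has relatively compact range. We also remove the quasiconvexity of the objective from Lin's application to semi-infinite programming on a compact convex set.

**Key words:** Coercivity, Generalized vector equilibrium problem, KKM property, Maximal pseudomonotone, Semi-infinite programming

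## 1. Introduction

Let $X$ be a nonempty convex subset of a topological vector space (in short t.v.s.), let $Z$ be a t.v.s., and let $F,G:X\times X\multimap Z$ and $C,D:X\multimap Z$ be multivalued maps. The strong primal generalized vector equilibrium problem asks for $\bar x\in X$ with

$$F(\bar x,y)\subseteq C(\bar x)\quad\text{for all }y\in X, \tag{1}$$

and its dual asks for $\bar x\in X$ with

$$G(y,\bar x)\subseteq -D(\bar x)\quad\text{for all }y\in X. \tag{2}$$

As in [10], their solution sets are written $\mathrm{SIK}^p$ and $\mathrm{SIK}^d_{G,D}$. Problem (1) extends the scalar equilibrium problem of [2], and (2) extends the Minty variational inequality.

Konnov and Yao [8] and Lin, Ansari and Wu [11] studied weak versions of these problems. The main result of Lin [10, Theorem 4.1] asserts that (1) and (2) have the same nonempty solution set, under hypotheses involving a map $T$ with the KKM property of Chang and Yen [3]. Its proof uses a coincidence theorem quoted from [11], a description of lower semicontinuity by nets, a closed graph theorem, and an earlier proposition on the two solution sets.

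That theorem cannot be proved exactly as printed, because it is false (Example 4.1). Its coercivity condition is imposed on sets $T(L_N)$ which need not be closed. In this paper, we impose the condition on $\overline{T(L_N)}$ and prove the full conclusion (Theorem 3.1). No other hypothesis is strengthened, and several are dropped. The correction changes nothing for the maps $T$ in Corollaries 4.2 and 4.3 of [10].

The proof uses none of the four auxiliary results above, and it invokes no fixed point or intersection theorem. It applies the definition of the KKM property once and compactness twice.

The finite intersection method is not ours. It comes from Fan [4,5] and Lassonde [9], and Kalmoun and Riahi [6] applied KKM theorems involving an auxiliary map to vector equilibria. The closest earlier results are the general KKM theorems of Park (see [12]), where coercivity is already stated with the closure. The last step of our proof is the standard argument behind such theorems, reduced to the few lines needed here. Our contribution is the short complete proof, together with the counterexample.

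## 2. Preliminaries

We write $\langle X\rangle$ for the family of nonempty finite subsets of $X$, and $H(A)=\bigcup_{y\in A}H(y)$ for a multivalued map $H$. Closures of subsets of $X$ are taken in $X$.

A multivalued map $H$ is u.s.c. if $\{x:H(x)\subseteq V\}$ is open for every open $V$. It is l.s.c. if $\{x:H(x)\cap V\ne\emptyset\}$ is open for every open $V$.

DEFINITION 2.1. [3]. Let $T,H:X\multimap X$. We call $H$ a generalized KKM map w.r.t. $T$ if $T(\operatorname{co}M)\subseteq H(M)$ for all $M\in\langle X\rangle$. We write $T\in\mathrm{KKM}(X,X)$ if, for every such $H$, the family $\{\overline{H(y)}:y\in X\}$ has the finite intersection property.

DEFINITION 2.2. [10]. The map $F$ is strong type I maximal $G_{D,C}$-pseudomonotone if, for all $x,y\in X$,

(a) $F(x,y)\subseteq C(x)$ implies $G(y,x)\subseteq-D(x)$;

(b) $F(x,y)\subseteq C(x)$ whenever $G(z,x)\subseteq-D(x)$ for all $z=ty+(1-t)x$ with $0<t\le1$.

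DEFINITION 2.3. The map $y\multimap G(y,x)$ is $D_x$-quasiconcave if, whenever $y$ lies on a segment $[y_1,y_2]\subseteq X$, we have $G(y_i,x)\subseteq G(y,x)-D(x)$ for $i=1$ or $i=2$. This is the meaning used in the proof of [10, Theorem 4.1].

The classical KKM lemma is not used in the proof of Theorem 3.1. We need it only to recognize particular maps in $\mathrm{KKM}(X,X)$.

LEMMA 2.4. [4,7]. *Let $X$ be a convex subset of a Hausdorff t.v.s. If $H:X\multimap X$ has closed values and $\operatorname{co}M\subseteq H(M)$ for all $M\in\langle X\rangle$, then $\{H(y):y\in X\}$ has the finite intersection property. Equivalently, the identity map belongs to $\mathrm{KKM}(X,X)$.*

## 3. Existence theorems for the primal and dual problems

THEOREM 3.1. *Let $X$ be a nonempty convex subset of a t.v.s., $Z$ a t.v.s., and $T\in\mathrm{KKM}(X,X)$. Let $F,G:X\times X\multimap Z$ and $C,D:X\multimap Z$, where each $D(x)$ is a closed convex cone. Suppose that*

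(i) *$F(x,y)\subseteq C(x)$ whenever $y\in X$ and $x\in T(y)$;*

(ii) *$D$ is u.s.c., and $x\multimap G(y,x)$ is l.s.c. for each $y\in X$;*

(iii) *$y\multimap G(y,x)$ is $D_x$-quasiconcave for each $x\in X$;*

(iv) *$F$ is strong type I maximal $G_{D,C}$-pseudomonotone;*

(v) *there is a compact set $K\subseteq X$ such that each $N\in\langle X\rangle$ lies in a convex set $L_N\subseteq X$ for which $\overline{T(L_N)}$ is compact and each $x\in\overline{T(L_N)}\setminus K$ satisfies $G(y,x)\nsubseteq-D(x)$ for some $y\in L_N$.*

*Then $\mathrm{SIK}^p=\mathrm{SIK}^d_{G,D}$, and this set contains a point of $K$.*

*Proof.* Put $S(y)=\{x\in X:G(y,x)\subseteq-D(x)\}$. By Definition 2.2(a), a solution of (1) solves (2). By Definition 2.2(b) and the convexity of $X$, the converse holds. So both solution sets equal $\bigcap_{y\in X}S(y)$, and we must show that this set meets $K$.

Each $S(y)$ is closed. Indeed, if $x\notin S(y)$, some $z\in G(y,x)$ lies outside the closed set $-D(x)$. Every t.v.s. is regular, so there are disjoint open sets $U\ni z$ and $V\supseteq-D(x)$. By (ii), for all $x'$ near $x$, the set $G(y,x')$ meets $U$ while $-D(x')\subseteq V$. Thus $x'\notin S(y)$.

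By (i) and Definition 2.2(a), $T(y)\subseteq S(y)$. By (iii) and $D(x)+D(x)\subseteq D(x)$, we have $S(y)\subseteq S(y_1)\cup S(y_2)$ for $y\in[y_1,y_2]$. Induction on the size of $M$ gives

$$T(\operatorname{co}M)\subseteq S(\operatorname{co}M)\subseteq S(M)\quad\text{for all }M\in\langle X\rangle. \tag{3}$$

Now fix $N\in\langle X\rangle$, let $B=\overline{T(L_N)}$, and define the closed sets

$$H(y)=B\cap S(y)\quad\text{for }y\in L_N,\qquad H(y)=X\quad\text{for }y\in X\setminus L_N.$$

Then $T(\operatorname{co}M)\subseteq H(M)$ for all $M\in\langle X\rangle$: if $M\subseteq L_N$, use (3) and the convexity of $L_N$; otherwise $H(M)=X$. Since $T\in\mathrm{KKM}(X,X)$ and $B$ is compact, the sets $B\cap S(y)$, $y\in L_N$, have a common point. By (v), that point lies in $K$. Hence $K\cap\bigcap_{y\in N}S(y)\neq\emptyset$ for every $N$, and the compactness of $K$ gives $K\cap\bigcap_{y\in X}S(y)\ne\emptyset$. □

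REMARK. In [10, Theorem 4.1], both spaces are Hausdorff and $X$ is closed. Each $C(x)$ and $D(x)$ is a proper closed convex cone, with $\operatorname{int}C(x)\neq\emptyset$. The map $T\in\mathrm{KKM}(X,X)$ has $\overline{T(A)}$ compact for every compact $A$. Conditions (i)–(iv) are assumed, together with

(v$_0$) there is a nonempty compact set $K\subseteq X$ such that each $N\in\langle X\rangle$ lies in a compact convex set $L_N\subseteq X$ for which each $x\in T(L_N)\setminus K$ satisfies $G(y,x)\nsubseteq-D(x)$ for some $y\in L_N$.

We call these the *printed hypotheses*. Once $T(L_N)$ is replaced by $\overline{T(L_N)}$ in (v$_0$), they imply the hypotheses of Theorem 3.1.

COROLLARY 3.2. *Under the printed hypotheses, $\mathrm{SIK}^p=\mathrm{SIK}^d_{G,D}\ne\emptyset$ in each of the following cases:*

(a) *$T(L)$ is closed for every compact convex $L\subseteq X$;*

(b) *$\overline{T(X)}$ is compact.*

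*Proof.* In case (a), (v$_0$) implies (v). In case (b), (v) holds with $K=\overline{T(X)}$ and $L_N=X$. □

Case (a) includes the identity map and every u.s.c. map with compact values, since these send compact sets to compact sets. They are the maps used in Corollaries 4.2 and 4.3 of [10], so those corollaries need no correction.

## 4. A counterexample to the printed statement

EXAMPLE 4.1. *The printed hypotheses do not imply that (1) or (2) has a solution.*

Let $X=\mathbb R\times[-1,1]$, $Z=\mathbb R$ and $C(x)=D(x)=[0,\infty)$. For $x=(a,u)$ and $y=(b,v)$, define the single-valued maps

$$G(y,x)=(b-a)+u(v-u),\qquad F(x,y)=-G(y,x),$$

and put

$$T(b,v)=\begin{cases}\{b\}\times(-1,0)&\text{if }v\ge0,\\ \{b\}\times(0,1)&\text{if }v<0.\end{cases}$$

For every $x=(a,u)$, the point $y=(a+1,u)$ gives $G(y,x)=1$ and $F(x,y)=-1$. So neither problem has a solution. We now check the printed hypotheses.

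*The map $T$.* Let $R_n=[-n,n]\times[-1,1]$. Every compact $A\subseteq X$ lies in some $R_n$, and $T(R_n)\subseteq R_n$. Hence $\overline{T(A)}$ is compact.

The continuous map $p(b,v)=(b,0)$ satisfies $p(y)\in\overline{T(y)}$ for all $y$. If $H$ is a generalized KKM map w.r.t. $T$, then

$$p(\operatorname{co}M)\subseteq\overline{T(\operatorname{co}M)}\subseteq\bigcup_{y\in M}\overline{H(y)}\quad\text{for all }M\in\langle X\rangle.$$

By Lemma 2.4, the closed sets $p^{-1}\big(\overline{H(y)}\big)$ have the finite intersection property, and therefore so do the sets $\overline{H(y)}$. Thus $T\in\mathrm{KKM}(X,X)$.

*Conditions (i)–(iv).* If $x\in T(y)$, then $a=b$ and $uv\le0$, so $F(x,y)=u^2-uv\ge0$. This is (i). Conditions (ii) and (iii) hold because $D$ is constant and $G$ is real-valued, continuous, and affine in $y$. Finally, $F(x,y)\ge0$ if and only if $G(y,x)\le0$. This gives both parts of Definition 2.2, on taking $z=y$ in (b).

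*Condition (v$_0$).* Take $K=\{(0,0)\}$ and $L_N=R_n$, with $n$ so large that $N\subseteq R_n$. If $x=(a,u)\in T(R_n)$, then $|a|\le n$ and $0<|u|<1$. The point $y=(a,\operatorname{sgn}u)$ lies in $R_n$, and $G(y,x)=|u|-u^2>0$. □

REMARK. The dual problem restricted to $R_n$ has the solution $(n,0)$. This point lies in $\overline{T(R_n)}\setminus T(R_n)$, so (v$_0$) does not confine it to $K$.

With $Y=X$ and $P(x)=\{y:G(y,x)>0\}$, the same example refutes the coincidence theorem in the form quoted as Theorem 2.3 in [10]. All its hypotheses hold, but no pair satisfies both $x\in T(y)$ and $y\in P(x)$. The use of that theorem is where the printed proof fails.

## 5. An application to semi-infinite programming

Let $C\ne Z$ be a closed convex cone with nonempty interior, and write $z<z'$ when $z'-z\in\operatorname{int}C$. A function $h:X\to Z$ is $C$-l.s.c. if $\{x:z<h(x)\}$ is open for every $z\in Z$.

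The next result is [10, Theorem 5.1] without the assumption that $h$ is $C$-quasiconvex. The second half of its proof is the maximal element argument of Bergstrom [1] and Walker [13].

THEOREM 5.1. *Let $X$ be a nonempty compact convex subset of a Hausdorff t.v.s., and let $F:X\times X\to Z$ and $h:X\to Z$ be functions. Suppose that*

(i) *$F(x,x)\in C$ and $F(y,x)=-F(x,y)$ for all $x,y\in X$;*

(ii) *for each $x\in X$, the map $y\mapsto F(x,y)$ is continuous and the map $y\mapsto F(y,x)$ is $C$-quasiconcave;*

(iii) *$h$ is $C$-l.s.c.*

*Then $A=\{x\in X:F(x,y)\in C\text{ for all }y\in X\}$ contains a point $\bar x$ such that no $y\in A$ has $h(y)<h(\bar x)$.*

*Proof.* Apply Theorem 3.1 with $G=F$, $C(x)=D(x)=C$, $K=L_N=X$, and $T$ the identity (Lemma 2.4). Its condition (iv) holds because $F(x,y)\in C$ if and only if $F(y,x)\in-C$. Thus $A=\bigcap_{y\in X}S(y)$ is nonempty and closed, hence compact.

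If no such $\bar x$ exists, the open sets $\{x:h(y)<h(x)\}$, $y\in A$, cover $A$. So do those with $y$ in some $M\in\langle A\rangle$. Then every $x\in M$ admits $y\in M$ with $h(y)<h(x)$, which produces a cycle in $M$. Adding the inequalities along the cycle gives $0\in\operatorname{int}C$, contrary to $C\ne Z$. □
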